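# PRIVATE LOSSES BEAT SHARED DATA: NEAR-MINIMAX RATES FOR SMOOTH, STRONGLY MONOTONE PERFORMATIVE MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how accurately a large population can reach a performatively stable mean-field equilibrium when each player observes only its own noisy loss. The players are anonymous and exchange no messages. They follow a common rule and share a clock and a random seed. We show that congestion is enough for them to pool their data.

We consider bounded Lipschitz games with sub-Gaussian noise on a $d$-dimensional type-decision cube and prove three results. First, suppose the game is strongly monotone in $H^{-s}$ up to a lower-order term. Then a continuum of players, or polynomially many, can execute any centralized algorithm that makes $n$ evaluations of the expected loss to accuracy $h$, using $O(n\log^3(n/h))$ rounds. Second, suppose the game is strongly monotone and the unknown part of the loss is bounded in $H^r$, with $r\ge 2s>d$. Then the error after $T$ rounds is $\tilde O(T^{-(r-s)/d})$. This exponent always exceeds $1/2$, which is impossible when the players share one sample per round. Third, for a continuum of players the exponent is optimal. The lower bound also determines, up to logarithms, how far the population must stray from equilibrium during learning in order to reach a given final accuracy.

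## 1 INTRODUCTION

In a performative mean field game (Anonymous, 2026), the distribution $m$ of types and decisions in a large population determines the data that each player sees. The goal is a performatively stable mean-field equilibrium $m^{PS}$, at which every decision is optimal for the data that $m^{PS}$ induces.

Anonymous (2026) proves that repeated retraining converges when the game is $\alpha$-strongly monotone and $\varepsilon$-sensitive in Sobolev norms, with $\alpha>\varepsilon$. With finitely many samples, the guarantee is a neighborhood of radius $\sigma_n/(\alpha-\varepsilon)$. Here $\sigma_n$ is the $H^s$ error of an empirical loss built from $n$ samples, typically of order $n^{-1/2}$.

That analysis describes shared data, because it needs one empirical loss that is smooth across the whole population. In the motivating applications, data are private. A merchant sees its own profit and nothing else. After $T$ rounds each player holds only $T$ noisy numbers, while the population holds an enormous amount of data and has no channel for exchanging it. It is not clear which of these two facts governs the attainable accuracy.

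**Example.** *(Recommendation System) We adapt the running example of Anonymous (2026). A merchant with cost $\theta\in[0,1]$ and price adjustment $x\in[0,1]$ incurs the loss*

$$-(1+x)(2-\theta)Z+\alpha\int k\big((\theta,x),z'\big)\,m(dz').$$

*Here $Z$ is its own sub-Gaussian click count, whose mean is an unknown Lipschitz function of $m$, and $k$ is the reproducing kernel of $H^2$. Suppose that $\alpha$ exceeds the sensitivity. Estimating the mean click count to accuracy $\delta$ from one merchant's samples takes about $\delta^{-2}$ rounds. By Theorem 2(b), a large population of merchants, each seeing only its own loss, can get within $\delta$ of equilibrium in $O(\log^4(1/\delta))$ rounds.*

The mechanism is as follows. Suppose that a group of players holds opinions with a tiny bias toward the correct answer to a yes-or-no question. If they express these opinions through their decisions, congestion shifts the losses of similar types in proportion to the bias. The shift is far too small for any one player to detect. However, players who respond linearly to their noisy losses acquire opinions whose bias is twice as large. After logarithmically many doublings, almost everyone knows the answer.

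### 1.1 Contributions

1. **Pooling Data without Messages:** Theorem 1 shows that a large population with bandit feedback can run any centralized algorithm, at a polylogarithmic cost per evaluation of the expected loss. It requires a congestion condition that allows arbitrarily strong performative effects, provided that they are smoother than the congestion.
2. **Rates beyond $T^{-1/2}$:** For strongly monotone games whose unknown part is bounded in $H^r$ with $r\ge 2s$, Theorem 2 gives the error $\tilde O(T^{-p})$, where $p=(r-s)/d>1/2$. The target is the equilibrium of the original game, with no regularization bias. Proposition 1 shows that shared samples cannot beat $T^{-1/2}$ on the same class.
3. **Matching Lower Bound:** For a continuum of players, Theorem 3 shows that no protocol improves the exponent $p$. More generally, a cumulative squared deviation $R$ from equilibrium permits a final error no smaller than about $R^{-p}$. Corollary 1 attains this trade-off.

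### 1.2 Related Work

**Performative Prediction.** Performative stability was introduced by Perdomo et al. (2020) and extended to games by Narang et al. (2023). For stochastic approximation with one data stream, the $T^{-1/2}$ scale is asymptotically optimal (Cutler et al., 2024). Recent work counts the queries or deployments that a central learner needs (Anagnostides et al., 2026; Farina & Perdomo, 2026). In our model there is no central learner. The game, the equilibrium concept and the Sobolev conditions come from Anonymous (2026).

**Mean Field Games.** The monotonicity condition goes back to Lasry & Lions (2007). The closest work on independent learning is Yardim et al. (2025), which treats static games with finitely many actions and finite-variance noise. For $N$ players with bandit feedback and strongly monotone payoffs, it obtains exploitability $\tilde O(N^{3/4}T^{-1/2}+N^{-1/3})$. It also asks whether efficient algorithms for the underlying, possibly non-monotone, variational inequality always yield decentralized ones. Theorem 1 answers the analogous question positively for large populations under our assumptions. We know of no earlier rate faster than $T^{-1/2}$, uniformly over a class of mean field games, for independent learners with noisy losses.

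**Implicit Communication.** Signaling through payoffs is known from multiplayer bandits, where individual players cause collisions on purpose (Boursier & Perchet, 2019). Repeated amplification of a weak majority is known from reliable computation (von Neumann, 1956) and from noisy message passing (Feinerman et al., 2017). We borrow both ideas. In our setting a single player's action is undetectable, and the channel is unknown, nonlinear and dependent on the type. Vives (1993) shows that a continuum of myopic agents learns slowly from a noisy aggregate action. Our players follow a designed rule instead.

**Lower Bounds.** We use the usual hypercube of bump functions (Tsybakov, 2009). The usual information argument fails here, because a population distribution aggregates infinitely many observations. We overcome this with Gaussian hypercontractivity (Nelson, 1973). The use of hypercontractivity to control small sets in information theory goes back to Ahlswede & Gács (1976).

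## 2 PROBLEM STATEMENT

### 2.1 Performative Mean Field Game

Types lie in $\Theta=[0,1]^{d_\Theta}$ and decisions lie in $\mathcal X=[0,1]^{d_{\mathcal X}}$, with $d_\Theta\ge0$ and $d_{\mathcal X}\ge1$. Write $S=\Theta\times\mathcal X$ and $d=d_\Theta+d_{\mathcal X}$. The type distribution $\mu$ has density at least $\mu_{\min}>0$.

A *plan* is an element of $\mathcal P_\mu$, the set of probability measures on $S$ with type marginal $\mu$. A player of type $\theta$ follows a plan $m$ by drawing its decision from $m(\cdot\mid\theta)$.

Fix an integer $s>d/2$. We write $\|f\|_j^2=\sum_{|\beta|\le j}\|\partial^\beta f\|_{L^2(S)}^2$, and $\|\cdot\|_{-j}$ for the dual norm. By Sobolev embedding, there is $c_0\ge1$ such that

$$|f(z)|\le c_0\|f\|_s,\qquad |f(z)-f(z')|\le c_0\|f\|_s|z-z'|^{1/2}.\tag{1}$$

The Riesz isometry $\mathcal J:H^{-s}\to H^s$ is defined by $\langle\mathcal J\nu,f\rangle_s=\int f\,d\nu$.

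When $m$ is deployed, the expected loss is

$$F(m)(\theta,x)=\mathbb E_{Z\sim\mathcal D_\theta(m)}\,\ell(x,Z,\theta,m).$$

**Definition 1** (Performatively Stable Mean-Field Equilibrium). *A plan $m^{PS}$ is performatively stable if it is concentrated on pairs $(\theta,x)$ such that $x$ minimizes $F(m^{PS})(\theta,\cdot)$. Equivalently,*

$$\int F(m^{PS})\,d(m-m^{PS})\ge0\quad\text{for all }m\in\mathcal P_\mu.\tag{2}$$

### 2.2 Repeated Play with Private Losses

There are $N$ players, whose types are drawn once and independently from $\mu$. In round $t$, player $i$ chooses $x_{i,t}$, and the deployed distribution is $m_t=\frac1N\sum_i\delta_{(\theta_i,x_{i,t})}$. The player then observes the single number

$$y_{i,t}=\ell(x_{i,t},Z_{i,t},\theta_i,m_t),\qquad Z_{i,t}\sim\mathcal D_{\theta_i}(m_t).$$

Given the past and the current decisions, the samples are independent across players.

**Definition 2** (Protocol). *A protocol is a measurable rule, common to all players, that selects $x_{i,t}$ from $t$, the player's own type and past losses, its private coins, and a public seed. The seed is independent of the game and of all other randomness.*

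A protocol may depend on the horizon $T$, on $\mu$, and on the constants in Section 3.1. It does not know $N$ or the maps $\mathcal D_\theta$, and no player observes $m_t$.

The case $N=\infty$ denotes the continuum. There, $m_t$ is defined recursively as the law of a representative player's pair $(\theta,x_t)$ given the seed. A "fraction of the players" then means a probability given the seed.

## 3 THEORETICAL GUARANTEES FOR LEARNING FROM PRIVATE LOSSES

### 3.1 Assumptions

The following conditions are imposed for all probability measures $m,m'$ on $S$.

**Assumption 1** (Regularity and Noise). *We have $\|F(m)\|_s\le A$ and $\|F(m)-F(m')\|_s\le L\|m-m'\|_{-s}$. For every $(\theta,x,m)$, the realized loss minus its mean is $\sigma$-sub-Gaussian.*

The shape of the noise may depend arbitrarily on $(\theta,x,m)$.

**Assumption 2** (Congestion). *For some $\kappa>0$ and $\Lambda\ge0$,*

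$$\int\big(F(m)-F(m')\big)\,d(m-m')\ \ge\ \kappa\|m-m'\|_{-s}^2-\Lambda\|m-m'\|_{-s-1}^2 .$$

To relate this to Anonymous (2026), let $\mathcal L(\bar m,m)$ be the expected loss at $m$ under the data induced by $\bar m$, so that $F(m)=\mathcal L(m,m)$. Suppose that $\mathcal L$ is $\alpha$-strongly monotone in $m$. Adding and subtracting $\mathcal L(m,m')$ gives two sufficient conditions.

- If $\mathcal L$ is $\varepsilon$-Lipschitz in $\bar m$ from $H^{-s}$ to $H^s$ and $\alpha>\varepsilon$, then Assumption 2 holds with $\kappa=\alpha-\varepsilon$ and $\Lambda=0$.
- If $\mathcal L$ is $\varepsilon$-Lipschitz in $\bar m$ from $H^{-s}$ to $H^{s+1}$, for any $\varepsilon$, then it holds with $\kappa=\alpha/2$ and $\Lambda=\varepsilon^2/(2\alpha)$.

Anonymous (2026) imposes its conditions only on distributions that arise as equilibria. We need them on all distributions. This covers the kernel congestion cost $\alpha\mathcal Jm$, but it excludes congestion that acts only through a mean.

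**Assumption 3** (Smooth Data Effect). *We have $F=C+G$, where the map $C$ is known to the protocol and $\|G(m)\|_r\le A$ for an integer $r\ge2s$.*

Typically $C$ is the congestion cost and $G$ is the data-dependent part of the loss.

Let $\mathfrak G_r$ be the class of games that satisfy Assumptions 1–3 with $\Lambda=0$. We take $\sigma>0$, $L\ge\kappa$ and $A\ge2c_0\kappa$, and we set

$$p=\frac{r-s}{d}>\frac12 .$$

Throughout, $K$ and $c$ denote large and small positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the dimensions and on $s,r,\mu_{\min},A,L,\kappa,\Lambda,\sigma$. The notation $\tilde O$ also hides powers of $\log T$.

### 3.2 Simulation and Convergence

An *$(n,h)$-algorithm* is a deterministic centralized procedure that makes $n$ adaptive queries $(m,z)\in\mathcal P_\mu\times S$ and then outputs a plan. A run is *valid* if each answer is within $h$ of $F(m)(z)$. We extend the algorithm arbitrarily to invalid answers.

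**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $(n,h)$-algorithm with $0<h\le1/2$, there is a protocol with at most $Kn\log^3(2n/h)$ rounds and the following property. For every $N\ge(2n/h)^K$, including $N=\infty$, with probability at least $1-h$ the last deployed distribution is within $h$ in $H^{-s}$ of the output of a valid run.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\Lambda=0$. Then $m^{PS}$ exists and is unique, and there are protocols with the following guarantees. Each includes $N=\infty$.*

*(a) Under Assumption 3, for $T\ge2$ and $N\ge T^K$,*

$$\big(\mathbb E\|m_T-m^{PS}\|_{-s}^2\big)^{1/2}\le K\Big(\frac{\log^4T}{T}\Big)^{p}.$$

*(b) Suppose instead that $F=C+G$, where $C$ is known and $G$ takes values in a known finite-dimensional subspace $E\subset H^s$. Then root mean square error $\delta\le1/2$ is reached in $K_E\log^4(1/\delta)$ rounds whenever $N\ge\delta^{-K_E}$. Here $K_E$ may also depend on $E$.*

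*(c) With no further assumption, the bound in (a) holds with the exponent $(2s-d)/(4d)$ in place of $p$.*

The proofs are given in Appendices D and E.

### 3.3 Lower Bounds

In this section $N=\infty$ and $T\ge2$. For a protocol, which may depend on the known map $C$, define the worst-case final error and cumulative deviation by

$$\mathrm{Err}_T=\sup_{\mathfrak G_r}\big(\mathbb E\|m_T-m^{PS}\|_{-s}^2\big)^{1/2},\qquad R_T=\sup_{\mathfrak G_r}\ \sum_{t\le T}\mathbb E\|m_t-m^{PS}\|_{-s}^2 .$$

**Theorem 3.** *Every protocol satisfies*

$$\mathrm{Err}_T\ge c\big((2+R_T)\log(2+R_T)\big)^{-p}\qquad\text{and}\qquad R_T\ge\frac{c\,T^{1/(2p+1)}}{\log T}.$$

*In particular, $\mathrm{Err}_T\ge c\,(T\log T)^{-p}$.*

The proof, in Appendix F, even lets each player observe its entire noisy loss function on $S$. Bandit feedback therefore costs only logarithmic factors.

**Corollary 1.** *For every $R$ with $T^{1/(2p+1)}\le R\le T$, some protocol has $R_T=\tilde O(R)$ and $\mathrm{Err}_T=\tilde O(R^{-p})$.*

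*Proof.* Run the protocol of Theorem 2(a) with horizon $\lceil R\rceil$, and then let every player keep its last decision. The cumulative deviation is $O(R)+\tilde O(TR^{-2p})=\tilde O(R)$. ∎

By Theorem 3, neither this range of $R$ nor the error can be improved beyond logarithms.

Theorem 3 also shows that excursions from equilibrium are necessary. If the worst-case error is $O(t^{-a})$ in every round $t$, uniformly in the horizon, then the bound on $R_T$ forces $a\le p/(2p+1)<1/2$.

Finally, the gain depends on the samples being private.

**Proposition 1.** *Suppose that all players receive the same sample $Z_t$ in each round. Then every protocol has $\mathrm{Err}_T\ge cT^{-1/2}$, even if the players observe $Z_t$ itself.*

The proof is given in Appendix G.

## 4 ALGORITHM

The main subroutine lets the population decide whether $F(m)(z)$ exceeds a threshold $a$. It uses constants $w,\kappa_0,\rho_0>0$ from Lemma 1 (Appendix B).

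**Signals.** For $k=0,\dots,s+1$, define

$$x^k=(kw,0,\dots,0),\qquad \omega_k=2^{-s}(-1)^k\binom{s+1}{k}.$$

The signed measure $\omega=\sum_k\omega_k\delta_{x^k}$ annihilates polynomials of degree at most $s$. Its positive and negative parts $\omega^{+}$ and $\omega^{-}$ are probability measures. Indices $k$ are read modulo $s+2$.

**Groups.** Partition $\Theta$ into congruent cubic cells of diameter at most $\rho_0/2$. At the start, each player joins one of two teams by a fair private coin. A *group* consists of the players of one team in one cell. Every group has expected mass at least $2\mu_1$, for a constant $\mu_1>0$. Two distinct groups are *adjacent* if their cells coincide or touch.

**Parameters.** For a small $\tau>0$, set

$$u=\tau^{3d+3},\qquad\lambda=\frac{16}{\kappa_0\mu_1},\qquad B=\lceil K\log(1/\tau)\rceil,\qquad j_0=\lceil\log_2(1/u)\rceil .$$

For each type $\theta_0$, fix a walk $\Gamma_0,\dots,\Gamma_{j_1}$ through adjacent groups with three properties:

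- Up to index $j_0$, it alternates between the two groups of the cell containing $\theta_0$.
- After index $j_0$, it visits every group.
- The number $j_1-j_0$ is a constant that does not depend on $\theta_0$.

Write $\mathrm{clip}$ for truncation to $[-1,1]$. A *voice* is a random sign $b_i\in\{\pm1\}$.

---

**Algorithm 1** Compare$(m,z,a)$, where $z=(\theta_0,x_0)$

**Step 0 (probe, $B$ rounds).**

1. Each member of $\Gamma_0$ with $|\theta_i-\theta_0|\le\tau^3$ becomes a *prober* with probability $\tau^3$.
2. Probers play $x_0$. Every other player draws one decision from the plan $m$ and keeps it.
3. A prober with average loss $\bar y_i$ draws a voice with mean $\mathrm{clip}(\bar y_i-a)$. The other members of $\Gamma_0$ draw a voice with mean zero.

**Steps $j=1,\dots,j_1$ (relay).** Each step has one block of $B$ rounds for every pair $(e,k)\in\{\pm1\}\times\{0,\dots,s+1\}$.

4. In block $(e,k)$, a member of $\Gamma_{j-1}$ with voice $b_i$ draws one decision from $\omega^{eb_i}$ and keeps it.
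5. Every other player draws a uniform index $o_i$ once per step and plays $x^{o_i+k}$ in block $(e,k)$.
6. Each member of $\Gamma_j$ uses its average losses in the blocks to compute
$$W_i=\sum_{e,k}e\,\omega_{o_i+k}\,\bar y_i(e,k).$$
It then draws a new voice with mean $\mathrm{clip}(\lambda W_i)$.

**Output:** each player's most recent voice.

---

Algorithm 1 takes $O(\log^2(1/\tau))$ rounds. Its timetable does not depend on its input, so the players stay synchronized even if some of them hold the wrong input.

In the full protocol, every player runs its own copy of the centralized algorithm and answers each query by bisection, using Algorithm 1. The public seed shifts the thresholds at random so that near-ties are unlikely, which is the standard dithering device. In the last round, every player follows the plan that its copy outputs.

## 5 CONCLUSION

Congestion lets a large population turn private noisy losses into almost exact common information. For smooth, strongly monotone games with a continuum of players, the optimal error after $T$ rounds is $T^{-(r-s)/d}$ up to logarithms. This is polynomially smaller than shared samples allow.

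The results have several limitations. The protocol is prescribed, and we do not claim that its signaling rounds are incentive compatible. We count rounds and not local computation, and we have not optimized the polynomial population size. The lower bound is proved only for the continuum. We do not determine the optimal exponent for $r<2s$.

## A AUXILIARY DEFINITIONS AND THEOREMS

**Theorem 4** (Bramble–Hilbert; see Brenner & Scott, 2008, Chapter 4). *Let $j>d/2$ be an integer, and let $|f|_{j,Q}$ be the $L^2$ norm of the derivatives of order $j$ on $Q$.*

*(i) On a cube $Q$ of side $w$, every $f\in H^j(Q)$ is within $Kw^{j-d/2}|f|_{j,Q}$ in supremum norm of a polynomial of degree less than $j$.*

*(ii) On the unit cube, $\|f\|_j\le K\big(|f|_{j,S}+\max_{\{0,1/j,\dots,1\}^d}|f|\big)$.*

Let $j\ge s$, and define the grid $\mathcal Z_{j,q}=\{0,\frac1{jq},\dots,1\}^d$. Rescale (ii) to each of the $q^d$ subcubes of side $1/q$. Summing squares over the subcubes gives the first bound below, and applying Sobolev embedding on each subcube gives the second:

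$$\|f\|_s\le K\Big(q^{s-j}\|f\|_j+q^s\max_{\mathcal Z_{j,q}}|f|\Big),\qquad\|f\|_\infty\le K\Big(q^{d/2-j}\|f\|_j+\max_{\mathcal Z_{j,q}}|f|\Big).\tag{3}$$

**Theorem 5** (Hypercontractivity; Nelson, 1973). *Let $\xi'$ and $\xi''$ be independent sequences of independent standard normal variables. For $0<\eta<1$, let $\xi=\sqrt\eta\,\xi'+\sqrt{1-\eta}\,\xi''$. Every bounded measurable $H$ satisfies*

$$\big\|\mathbb E[H(\xi)\mid\xi']\big\|_{L^2}\le\|H(\xi)\|_{L^{1+\eta}}.$$

We also use two elementary facts.

**Averaging.** Let $N\ge u^{-3}$. Suppose that, given some $\sigma$-field, the players hold independent Hilbert-space-valued variables of norm at most $c_0$. By Chebyshev's inequality, their average is within $u$ of its conditional mean, except with probability at most $c_0^2/(Nu^2)=O(u)$. For $N=\infty$, the two quantities are equal by the tower property. By (1), this applies to Dirac masses in $H^{-s}$. Also, changing the decisions of a fraction $f$ of the players moves the deployed distribution by at most $2c_0f$.

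**Clipping.** Let $\zeta$ be centered, with $\mathbb E[(1+|\zeta|)\mathbf 1_{|\zeta|>1/2}]\le u^2$. Then

$$\begin{aligned}\mathbb E\,\mathrm{clip}(y+\zeta)&\ge\min(y,\tfrac12)-u^2&&\text{for }y\ge0,\\ \Pr[\mathrm{clip}(y+\zeta)<1]&\le u^2&&\text{for }y\ge\tfrac32 .\end{aligned}\tag{4}$$

For $0\le y\le1/2$, the first bound holds because clipping changes $y+\zeta$ by at most $|\zeta|\mathbf 1_{|\zeta|>1/2}$. Monotonicity extends it to larger $y$. The second bound is immediate.

## B LEMMA 1 AND PROOF OF LEMMA 1

Assumption 2 controls only an average of loss changes over the players who move. The next lemma turns it into a bound that holds for every nearby type.

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $w\in(0,\frac1{s+1}]$ and $\kappa_0,\rho_0>0$ with the following property. Let $m^+$ and $m^-$ be probability measures with $m^+-m^-=\vartheta\otimes\omega$. Suppose that $\vartheta\ge0$ has mass $M$ and is supported within distance $\rho_0$ of a type $\theta$. Then*

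$$g(\theta):=\int\big(F(m^+)-F(m^-)\big)(\theta,x)\,\omega(dx)\ \ge\ \kappa_0M .$$

*Proof.* The case $M=0$ is trivial, so let $M>0$. Write $\Delta=\vartheta\otimes\omega$, and take $\rho_0\le w/4$.

For each $\theta'$, the points $(\theta',x^k)$ lie in a subcube of $S$ of side $(s+1)w$. The measure $\delta_{\theta'}\otimes\omega$ annihilates polynomials of degree at most $s$. Theorem 4(i) with $j=s+1$ therefore gives

$$\|\Delta\|_{-s-1}\le KMw^{s+1-d/2}.$$

Next, take a smooth $\phi$ that equals $1$ within distance $w/4$ of $(\theta,0)$, vanishes beyond distance $w/2$, and satisfies $\|\phi\|_s\le Kw^{d/2-s}$. Then $\int\phi\,d\Delta=2^{-s}M$, so

$$\|\Delta\|_{-s}\ge cMw^{s-d/2}.$$

The constants in these two bounds do not depend on $w$. Assumption 2 gives

$$\int g\,d\vartheta\ \ge\ M^2w^{2s-d}\big(\kappa c^2-\Lambda K^2w^2\big).$$

Fix $w$ small enough that the bracket is positive, and write the right side as $2\kappa_0M^2$.

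By Assumption 1, $\|F(m^+)-F(m^-)\|_s\le2c_0LM$. For $\theta'$ in the support of $\vartheta$, (1) then gives

$$|g(\theta')-g(\theta)|\le4c_0^2LM\rho_0^{1/2}.$$

Choose $\rho_0$ so that this is at most $\kappa_0M$. Then $Mg(\theta)\ge\int g\,d\vartheta-\kappa_0M^2\ge\kappa_0M^2$. ∎

## C LEMMA 2 AND PROOF OF LEMMA 2

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, that $\tau$ is below a small constant, and that $N\ge u^{-3}$. Let $(m,z,a)$ be a function of the seed. Call a player informed if it starts Algorithm 1 with this input. Then the following implication fails with probability at most $\tau^2$:*

*If $|F(m)(z)-a|\ge\tau$ and the uninformed players have mass at most $u$, then the informed players whose output differs from $\mathrm{sign}(F(m)(z)-a)$ have mass at most $\tau u$.*

*Proof.* We treat the case $F(m)(z)-a\ge\tau$. The other case follows by reversing all signs, which exchanges $m^+$ and $m^-$ below.

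**Conditioning.** Let $\mathcal G_j$ be generated by everything before step $j$, together with the decisions in step $j$ and the coins that determine them. No player's decisions within a step depend on losses from that step. Hence, given $\mathcal G_j$, the losses of step $j$ are independent, and so are the voices drawn at its end.

The statistics $\bar y_i-a$ and $\lambda W_i$ equal their conditional means plus centered sub-Gaussian noise with parameter $O(B^{-1/2})$. For a large enough constant in $B$, the bounds (4) apply to them.

For an informed member $i$ of $\Gamma_j$, let $v_i$ be the conditional mean of its new voice given $\mathcal G_j$. Let $\vartheta_j$ be the population average of $v_i\delta_{\theta_i}$, where all other players contribute zero. Let $M_j$ be the total mass of $\vartheta_j$. We show inductively that, outside small exceptional events,

$$\vartheta_j\ge0\qquad\text{and}\qquad M_j\ge u/\tau.\tag{5}$$

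**The probe.** Give each uninformed player a fictitious prober coin and a fictitious draw from $m$. Given the seed, the types, teams, prober coins and draws are then independent and identically distributed across players. The expected mass of probers lies between $c\tau^{3d_\Theta+3}\ge c\tau^{3d}$ and $\tau^3$. By averaging, the following hold except with probability $O(u)$:

- The informed members of each group have mass at least $\mu_1$.
- The informed probers have mass at least $c\tau^{3d}$.
- The deployed distribution is within $O(\tau^3)$ of $m$.

By (1) and Assumption 1, an informed prober's expected loss is at least $F(m)(z)-O(\tau^{3/2})\ge a+\tau/2$. By (4), its voice has mean $v_i\ge\tau/4$. The other informed members of $\Gamma_0$ have $v_i=0$. Hence $\vartheta_0\ge0$ and $M_0\ge c\tau^{3d+1}\ge u/\tau$.

**A relay step.** Assume (5) for $j-1$. For $e=\pm1$, define $m^e$ by assigning a decision law to each player as follows. An informed member of $\Gamma_{j-1}$ receives

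$$\tfrac12(\omega^++\omega^-)+\tfrac12e\,v_i\,\omega,$$

and every other player receives the uniform law on $\{x^0,\dots,x^{s+1}\}$. Then $m^+-m^-=\vartheta_{j-1}\otimes\omega$.

Given $\mathcal G_{j-1}$, the informed players' decisions in block $(e,k)$ are independent and have exactly these laws. Hence, except with probability $O(u)$, the distribution deployed in every block $(e,k)$ is within $O(u)$ of $m^e$. This event belongs to $\mathcal G_j$.

On this event, consider an informed member $i$ of $\Gamma_j$. As $k$ varies, $o_i+k$ takes every index once. The support of $\vartheta_{j-1}$ is within $\rho_0$ of $\theta_i$, because the two groups are adjacent. Lemma 1 and (5) give

$$\mathbb E[W_i\mid\mathcal G_j]=g(\theta_i)+O(u)\ge\kappa_0M_{j-1}-O(u)\ge\tfrac12\kappa_0M_{j-1}.$$

Thus $\lambda W_i$ has conditional mean at least $8M_{j-1}/\mu_1$. By (4), the new voice has mean at least

$$\min\Big(\frac{8M_{j-1}}{\mu_1},\frac12\Big)-u^2\ \ge\ \min\Big(\frac{2M_{j-1}}{\mu_1},\frac14\Big).$$

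The informed members of $\Gamma_j$ have mass at least $\mu_1$. Therefore $\vartheta_j\ge0$ and

$$M_j\ge\min(2M_{j-1},\ \mu_1/4).\tag{6}$$

This proves (5) for $j$.

**Agreement.** By (6), $M_j\ge\mu_1/4$ for all $j\ge j_0$. In each step $j>j_0$, the conditional mean of $\lambda W_i$ is therefore at least $2$. By (4), each informed member of $\Gamma_j$ draws a wrong voice with conditional probability at most $u^2$.

Every informed player draws its last voice in one of these $O(1)$ steps. By Markov's inequality, the wrong outputs have mass at most $\tau u$, except with further probability $O(u/\tau)$. The total failure probability is $O(u\log(1/u)+u/\tau)\le\tau^2$. ∎

## D PROOF OF THEOREM 1

Let $A_0=c_0A+1$. Let $I$ be the least integer with $h':=2A_02^{-I}\le h$, so that $h'>h/2$. The seed consists of independent uniform variables $U_1,\dots,U_n$ on $[0,h']$.

Set $\tau=(h/2n)^{K_1}$. For a large enough constant $K_1$, Lemma 2 applies and $nI\le1/\tau$. The condition $N\ge u^{-3}$ then has the form stated in the theorem.

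To answer its $k$-th query $(m,z)$, a player starts from the interval $[U_k-A_0,U_k+A_0]$, which contains $F(m)(z)$. It bisects this interval $I$ times using Algorithm 1, and it returns the final midpoint. The protocol takes $O(nI\log^2(1/\tau))=O(n\log^3(2n/h))$ rounds.

Define the *ideal run* by performing the same bisections with exact comparisons. This run is valid. For a fixed game, it is a function of the seed alone.

The $k$-th query of the ideal run is independent of $U_k$, and all of its thresholds lie in $U_k-A_0+h'\mathbb Z$. Hence, except with probability at most $2n\tau/h'\le4n\tau/h$, every ideal comparison has margin at least $\tau$.

A player whose outputs have so far agreed with the ideal run is informed at the next comparison. Apply Lemma 2 to the $nI$ ideal comparisons in order. Except with further probability $nI\tau^2\le\tau$, each comparison increases the mass of players who have disagreed by at most $\tau u$. This mass therefore never exceeds $nI\tau u\le u$, so the hypothesis of Lemma 2 persists.

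In the last round, all but a fraction $u$ of the players follow the ideal output. That plan is independent of the types. By averaging, the deployed distribution is within $O(u)$ of it, except with probability $O(u)$. For large $K_1$, both this distance and the total failure probability are at most $h$. ∎

## E PROOF OF THEOREM 2

**The centralized iteration.** The set $\mathcal P_\mu$ is convex. It is compact in $H^{-s}$, because it is weakly compact and, by (1), the unit ball of $H^s$ is bounded and equicontinuous.

Let $\Pi$ be the $H^{-s}$ projection onto $\mathcal P_\mu$, and let $\gamma=\kappa/L^2$. We use the classical projection map (Facchinei & Pang, 2003),

$$\Phi(m)=\Pi\big(m-\gamma\mathcal J^{-1}F(m)\big).$$

Its fixed points are exactly the solutions of (2). Since $\Pi$ is nonexpansive and $\Lambda=0$,

$$\|\Phi(m)-\Phi(m')\|_{-s}^2\le(1-2\gamma\kappa+\gamma^2L^2)\|m-m'\|_{-s}^2=\varrho^2\|m-m'\|_{-s}^2,$$

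where $\varrho=\sqrt{1-\kappa^2/L^2}<1$. Hence $m^{PS}$ exists and is unique. If each step is computed with error at most $\epsilon$, then after $k$ steps from any plan the distance to $m^{PS}$ is at most

$$2c_0\varrho^k+\frac{\epsilon}{1-\varrho}.\tag{7}$$

**Part (a).** We may assume that $T$ exceeds a large constant, since the error never exceeds $2c_0$. Set $h=T^{-2r}$, and let $q\le T$ be a positive integer.

At the current plan $m$, query $F(m)$ on $\mathcal Z_{r,q}$ and subtract the known values of $C(m)$. Let $\hat G$ be the function of least $H^r$ norm that is within $h$ of the resulting values.

In a valid run, $G(m)$ is feasible, so $\|\hat G\|_r\le A$. The difference $\hat G-G(m)$ therefore has $H^r$ norm at most $2A$, and its absolute value is at most $2h$ on the grid. By (3),

$$\|\hat G-G(m)\|_s\le K(q^{s-r}+q^sh)\le Kq^{s-r}.$$

Using $C(m)+\hat G$ in place of $F(m)$ thus computes $\Phi(m)$ with error $\epsilon\le Kq^{s-r}$. By (7), $O(\log T)$ steps produce a plan within $Kq^{s-r}$ of $m^{PS}$.

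This is an $(n,h)$-algorithm with $n=O(q^d\log T)$. Theorem 1 executes it in $O(q^d\log^4T)$ rounds whenever $N\ge T^K$. Choose $q=\lfloor c(T/\log^4T)^{1/d}\rfloor$ so that it finishes by round $T$, and let the players keep their last decisions afterward. The root mean square error is at most

$$Kq^{s-r}+h+2c_0\sqrt h\le K\big(\log^4T/T\big)^{p}.$$

**Part (b).** Choose $\dim E$ points on which evaluation is injective on $E$. Queries at these points recover $G(m)$ with $H^s$ error $O_E(h)$. Take $h=c_E\delta^2$ and use $O(\log(1/\delta))$ steps. The claim follows from (7) and Theorem 1.

**Part (c).** Repeat the construction in (a) with $C=0$ and $r=s$, obtaining an estimate $\hat F$. The second inequality in (3) gives $\|\hat F-F(m)\|_\infty\le Kq^{d/2-s}$.

Let $\hat m=\Pi(m-\gamma\mathcal J^{-1}\hat F)$. Projections are firmly nonexpansive, and both $\hat m$ and $\Phi(m)$ are probability measures. Hence

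$$\|\hat m-\Phi(m)\|_{-s}^2\le\gamma\int\big(F(m)-\hat F\big)\,d\big(\hat m-\Phi(m)\big)\le2\gamma\|\hat F-F(m)\|_\infty .$$

Thus $\epsilon\le Kq^{-(2s-d)/4}$, and the rest of the proof is unchanged. ∎

## F PROOF OF THEOREM 3

We write $\nu(f)=\int f\,d\nu$, and we use $\asymp$ for equality up to constant factors.

### F.1 The Hard Games

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$ and $\int\chi(\theta,x)\,dx=0$ for every $\theta$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on the support of $\chi$.

For an integer $q\ge9$, divide $S$ into $n=q^d$ subcubes. Let $\chi_j$ and $\phi_j$ be the copies of $\chi$ and $\phi$ rescaled to the $j$-th subcube, with unchanged heights. Then

$$D:=\|\chi_j\|_s^2\asymp q^{2s-d},\qquad\|\phi_j\|_s^2\le KD,\qquad\|\chi_j\|_r^2\le Kq^{2r-d}.$$

Set $b=\mu_{\min}q^{2s-r}$, which is at most $\mu_{\min}\le1$ because $r\ge2s$. Define the plan

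$$m_\circ=(\mu-b\,\mathrm{Leb}_\Theta)\otimes\delta_0+b\,\mathrm{Leb}_S .$$

Let $P=\sum_{|\iota|\le s}(-1)^{|\iota|}\partial^{2\iota}$, where $\iota$ ranges over multi-indices. For $v\in\{\pm1\}^n$ and $\beta=c_3q^{-r}$, define

$$f_v=\beta\sum_jv_j\chi_j,\qquad m^v=m_\circ+(Pf_v)\,\mathrm{Leb}_S .$$

For a small constant $c_3$, we have $|Pf_v|\le b$ and $\kappa\|f_v\|_r\le A$. Also, $\int Pf_v(\theta,x)\,dx=0$ for every $\theta$. Hence $m^v$ is a plan, and its density in the interior of $S$ is at most $2b$. Integration by parts gives $\mathcal J(m^v-m_\circ)=f_v$.

Take $C(m)=\kappa\mathcal J(m-m_\circ)$ and $G=-\kappa f_v$. Then

$$F_v(m)=\kappa\mathcal J(m-m^v),$$

whose stable equilibrium is $m^v$.

To specify the data, let $(\psi_l)$ be an orthonormal basis of $H^s$, and let $\sigma_0=\sigma/c_0$. A sample $Z$ has independent coordinates $Z_l\sim\mathcal N(-\kappa\langle f_v,\psi_l\rangle_s,\sigma_0^2)$. The loss at $z$ is $C(m)(z)+\sum_lZ_l\psi_l(z)$.

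Since $\sum_l\psi_l(z)^2\le c_0^2$, this series converges almost surely, and the noise is Gaussian with variance at most $\sigma^2$. All of these games belong to $\mathfrak G_r$, and they share the same known map $C$.

### F.2 The Key Lemma

**Lemma 3.** *There are constants $c_1,c_2>0$ such that the following holds for every $q\ge9$, every protocol and every round $t$. If $v$ is uniform and $\mathbb E\|m_t-m^v\|_{-s}^2\le c_1q^{-2(r-s)}$, then*

$$\sum_{t'<t}\mathbb E\|m_{t'}-m^v\|_{-s}^2\ \ge\ \frac{c_2\,q^d}{\log q}.$$

The idea is that one observer, whose noise variance is smaller only by a factor of order $\log q$, can predict the whole population's distribution at scale $1/q$.

*Proof.* **Step 1: the observations.** Give the representative player the array

$$Y_{t',l}=\sigma_0^{-1}\langle F_v(m_{t'}),\psi_l\rangle_s+\xi_{t',l},\qquad t'<t,$$

where $\xi$ is the standardized noise of its own samples. Its loss in round $t'$ is $\sigma_0\sum_lY_{t',l}\psi_l(\theta,x_{t'})$. Hence $(\theta,x_t)$ is a function of $Y$, the seed, and the player's type and coins. This function does not depend on $v$.

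Given $v$ and the seed, every $m_{t'}$ is deterministic. Thus $Y=y+\xi$ for a deterministic array $y$, with

$$\|y\|_{\ell^2}^2=\frac{\kappa^2}{\sigma_0^2}\sum_{t'<t}\|m_{t'}-m^v\|_{-s}^2 .\tag{8}$$

**Step 2: a less noisy observer.** Let $\bar a=3b/n\le1/3$. Let $\eta=c_4/\log(1/\bar a)$, where $c_4\le1/2$ is a small constant. Write $\xi=\sqrt\eta\,\xi'+\sqrt{1-\eta}\,\xi''$, and put

$$V=y+\sqrt\eta\,\xi' .$$

Let $\hat m$ be the law of the pair $(\theta,x_t)$ obtained from the input $V+\sqrt{1-\eta}\,\xi''$, averaged over $\xi''$, the type and the private coins. Then $\hat m$ is a function of $V$ and the seed alone. Given $v$ and the seed, its mean is $m_t$.

Let $0\le f\le1$ be measurable, with $a:=m_t(f)\le\bar a$. Apply Theorem 5 to $H(\xi)$, defined as the average of $f(\theta,x_t)$ over the type and coins. Since $0\le H\le1$, we obtain, given $v$ and the seed,

$$\operatorname{Var}\hat m(f)\le a^{2/(1+\eta)}-a^2\le a^{2-2\eta}-a^2 .$$

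For $\eta\le1/2$, the right side is increasing in $a$ on $[0,1/3]$. Indeed, there $a^{-2\eta}\ge\exp(2\eta)\ge1/(1-\eta)$. Therefore

$$\operatorname{Var}\hat m(f)\le\bar a^2\big(\exp(2c_4)-1\big)\le4c_4\bar a^2 .\tag{9}$$

**Step 3: the observer recovers most of $v$.** The supports of the $\chi_j$ are disjoint, so

$$(m^v-m_\circ)(\chi_j)=\beta Dv_j,\qquad\text{and}\qquad\beta D\asymp b/n .$$

Given $v$ and the seed, call an index $j$ *good* if

$$|(m_t-m^v)(\chi_j)|\le\beta D/2\qquad\text{and}\qquad|(m_t-m^v)(\phi_j)|\le b/n .$$

Bessel's inequality, applied to the two orthogonal families $(\chi_j)$ and $(\phi_j)$, gives

$$\sum_j\Big(|(m_t-m^v)(\chi_j)|^2+|(m_t-m^v)(\phi_j)|^2\Big)\le KD\,\|m_t-m^v\|_{-s}^2 .$$

The expected number of indices that are not good is therefore at most

$$KD\,c_1q^{-2(r-s)}(n/b)^2\le Kc_1n .$$

Choose $c_1$ so that this is at most $n/8$.

For a good index, $m_t(\phi_j)\le3b/n=\bar a$. The positive and negative parts of $\chi_j$ are bounded by $\phi_j$, so (9) applies to both. This gives $\operatorname{Var}\hat m(\chi_j)\le16c_4\bar a^2$.

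Since $\beta D\asymp\bar a$, Chebyshev's inequality with a small $c_4$ gives

$$|\hat m(\chi_j)-m_t(\chi_j)|<\beta D/2$$

with conditional probability at least $7/8$. In that case, $\hat v_j:=\operatorname{sign}\big((\hat m-m_\circ)(\chi_j)\big)$ equals $v_j$. Altogether,

$$\frac1n\sum_j\Pr[\hat v_j\ne v_j]\le\frac14 .$$

**Step 4: information.** Let $h_2$ be the binary entropy function. Subadditivity of entropy, Fano's inequality for each coordinate, and concavity of $h_2$ give

$$I(v;V\mid\text{seed})\ge n\big(\log2-h_2(1/4)\big)\ge cn .$$

Mutual information is at most the average relative entropy to any fixed reference law. Using the law of $\sqrt\eta\,\xi'$ as the reference gives

$$I(v;V\mid\text{seed})\le\frac{\mathbb E\|y\|_{\ell^2}^2}{2\eta}.$$

Finally, $\eta\ge c/\log q$. Combining these bounds with (8) proves the lemma. ∎

### F.3 Completion of the Proof

Let $q\ge9$ be the least integer with $c_2q^d/\log q>R_T$. Then

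$$q^d\le K(2+R_T)\log(2+R_T).$$

For this $q$, the conclusion of Lemma 3 is false at every $t\le T$. Its hypothesis must therefore fail, so for every $t\le T$,

$$\mathbb E\|m_t-m^v\|_{-s}^2>c_1q^{-2pd}\ge c\big((2+R_T)\log(2+R_T)\big)^{-2p}.$$

Taking $t=T$ proves the first inequality of the theorem. Since $R_T\le4c_0^2T$, it also gives $\mathrm{Err}_T\ge c(T\log T)^{-p}$.

Summing over $t$ gives

$$R_T\ge cT\big((2+R_T)\log(2+R_T)\big)^{-2p}.$$

This implies $R_T\ge c$, and hence $2+R_T\le KR_T$. It follows that $R_T^{2p+1}\ge cT/\log^{2p}T$, which proves the second inequality. ∎

## G PROOF OF PROPOSITION 1

Use the measures of Appendix F.1 with $q=1$ and $\beta=c_3/\sqrt T$. This gives two games, indexed by $v=\pm1$. Let the loss be $C(m)(z)+Z\chi(z)$, with scalar data $Z\sim\mathcal N(-v\kappa\beta,\sigma^2)$. Both games belong to $\mathfrak G_r$, and their equilibria are at distance $2\beta\|\chi\|_s$.

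With shared samples, induction on $t$ shows that $m_t$ is a function of the seed and $Z_1,\dots,Z_{t-1}$. This function is the same in both games.

The relative entropy between the two laws of the samples is at most $2T\kappa^2\beta^2/\sigma^2$, which is at most $1/2$ for small $c_3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument (Tsybakov, 2009) then shows that, in one of the two games,

$$\Pr\big[\|m_T-m^{PS}\|_{-s}\ge\beta\|\chi\|_s\big]\ge\tfrac14 .$$

Hence $\mathrm{Err}_T\ge cT^{-1/2}$. ∎
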